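# Convexity and the Cost of Sampling from Constrained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained diffusion models replace Gaussian noise by a process that respects the constraints, such as reflected Brownian motion or the log-barrier diffusion. Without constraints, an accurate score can be turned into a sample with polynomially many evaluations. We show that this principle fails for reflected models, and that convexity decides which types of constraint preserve it. On a thin polytope with one convex obstacle, where the noising process has a constant spectral gap, every sampler needs $\Omega(2^d)$ evaluations of an exponentially accurate score. Sampling remains NP-hard when the program computing the score is given. The same query bound arises from linear constraints together with copies of *any* one smooth constraint whose boundary is concave in some direction at some point. Conversely, for data with bounded log-density, we construct a sampler for reversible diffusions whose query cost is controlled by a reverse Hölder inequality and the logarithm of a heat kernel bound. It needs no curvature bound or boundary regularity, but treats computations with the heat kernel as free. Its cost is polynomial for reflected models on every convex body, which completes a dichotomy.

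## 1 Introduction

Diffusion models generate data by learning the score of a noising process and then reversing that process. Their theory rests on the principle that sampling is no harder than learning the score (S. Chen et al., 2023). For Gaussian noise in $\mathbb R^d$, nearly $d$ evaluations of an $L^2$-accurate score suffice under very weak assumptions on the data (Benton et al., 2024; F. Chen et al., 2026). Polynomial bounds also hold on closed manifolds of bounded geometry, given a spectral gap (Xu et al., 2026).

Many applications, however, involve inequality constraints. Fishman et al. (2023) introduced reflected and log-barrier models for this setting. They list non-convex polytopes among the intended domains, and close by asking for cheaper discretisations and faster noising processes. This raises a more basic question: *for which constraints can a learnt score be turned into samples efficiently at all?*

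In this work we answer the question for reflected models, measuring cost by the number of score evaluations. We show that (i) one convex obstacle can force exponentially many evaluations, even when the noising process has a constant spectral gap; (ii) the obstruction survives access to the score's source code and, under a cryptographic assumption, to the training data; and (iii) every type of smooth non-convex constraint produces it. The hard domains have exponentially thin features. We then prove (iv) an upper bound for arbitrary domains, in which geometry enters only through a reverse Hölder inequality and the logarithm of the heat kernel. For data with bounded log-density, it gives polynomial query bounds for both models of Fishman et al. under convex constraints, with the time horizon entering polynomially in the log-barrier case.

## 2 Background

**Noising processes.** Let $M$ be a connected open subset of a smooth manifold. Equip it with a smooth metric $\mathfrak g$ and a probability measure $\mu$ with smooth positive density. Consider the form
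$$\mathcal E(u,v)=\int\langle\nabla u,\nabla v\rangle\,d\mu$$
on the full Sobolev space $H^1(M,\mu)$. Write $L$ for its generator, $P_t=e^{tL}$, and $k_t(x,y)$ for the heat kernel with respect to $\mu$. The kernel is smooth, positive and symmetric, $P_t1=1$, and $(t,z)\mapsto k_t(\cdot,z)$ is smooth into $L^2(\mu)$. These facts need no boundary regularity (see Davies, 1989, Chapter 5).

Suppose $M\subset\mathbb R^d$ is bounded and $\mu$ is uniform. The Euclidean metric gives the *reflected* model. On a convex polytope, the Hessian of $\phi(x)=-\sum_{i\le m}\log(b_i-\langle a_i,x\rangle)$ gives the *log-barrier* model. These are the processes of Fishman et al. (2023), run at twice the speed.

**Scores.** Throughout, the data distribution is $p_0=f_0\mu$ with $|\log f_0|\le B$ and $B\ge1$. Put $f_t=P_tf_0$ and $S_t=\nabla\log f_t$. Differentiating the entropy gives
$$\int_0^\infty\!\!\int|S_t|^2f_t\,d\mu\,dt=\int f_0\log f_0\,d\mu\le B. \tag{1}$$
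A *score model* is a Borel vector field $s_t$ that vanishes for $t\notin[\delta,T]$. Its loss is
$$\mathcal L=\int_0^\infty\!\!\int|s_t-S_t|^2f_t\,d\mu\,dt .$$
Thus $\mathcal L$ includes the errors from early stopping and from starting at $\mu$. For exact simulation of the reverse diffusion, the usual Girsanov argument gives total variation error at most $\sqrt{\mathcal L/2}$.

**Samplers.** A sampler is a randomised algorithm that knows the domain, the noising process and the parameters in our assumptions. It learns about $p_0$ only by evaluating $s_t(x)$ at adaptively chosen pairs $(t,x)$. Its *cost* is the expected number of evaluations. Other computation is free, except in Section 3.2.

## 3 The Cost of Inequality Constraints

### 3.1 Non-convex constraints

Let $d=n+1$ and $w=d^{-C_0d}$, where $C_0$ is a large integer constant. Define
$$M_\star=\big\{(x,\sigma)\in\mathbb R^n\times\mathbb R:\ \|x\|_\infty<\sigma,\ \ \sigma+\|x\|_1<\sqrt d+2dw,\ \ \|x\|_1>n\sigma-w\big\}.$$
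The first two constraints define a convex polytope and the third removes a convex obstacle. What remains is a star-shaped polytope in which $2^n$ thin arms meet at a small hub.

We call a $C^2$ constraint $\psi<0$ *concave somewhere* if there are a point $b$ and a vector $v\perp\nabla\psi(b)$ such that $\psi(b)=0$, $\nabla\psi(b)\neq0$ and $\nabla^2\psi(b)[v,v]<0$.

**Theorem 3.1.** *In each case below, for all sufficiently large $n$, there is a domain $M\subset\mathbb R^d$ of diameter at most $3$ with the following property. There are $2^n$ pairs $(p_0,s)$ for the reflected model, with*
$$B=O(n),\qquad \delta=2^{-5n},\qquad T=5n,\qquad \mathcal L\le2^{-n},$$
*such that any sampler with total variation error at most $1/10$ on all pairs has cost at least $2^n/500$ on one of them.*

*(a) One obstacle. Here $n=d-1$ and $M=M_\star$. The spectral gap is at least an absolute constant. The lower bound also holds for Wasserstein error $\mathrm W_1\le1/40$.*

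*(b) Any non-convex constraint. Fix $\psi$ that is concave somewhere; the threshold for $n$ may depend on $\psi$. Here $n=d-1$, and $M$ is cut out by $2d$ linear constraints and $d-1$ compositions of $\psi$ with affine maps.*

*(c) Almost convex domains. Let $\eta\in(0,1)$, $\eta'>0$ and $n=\lfloor\eta d/100\rfloor$. Here $M$ is the image of a convex body under a map that multiplies distances by factors in $[1-\eta,1+\eta]$. All its constraints are linear except one, whose boundary is smooth with principal curvatures at least $-\eta'$.*

The proof is in Appendix C. Informally, the data place constant mass in one unknown arm. The reverse diffusion finds that arm through exponentially many brief excursions from the hub, all within constant time. In the other arms the score carries almost no information about which arm is special, so no sampler can skip this search.

### 3.2 Access to the score network and the training data

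The hard score models on $M_\star$ have an elementary closed form, given in (10) below. This lets us go beyond the query model.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following hold for the reflected model on $M_\star$.*

*(a) Suppose a randomised polynomial-time algorithm, given a polynomial-time program for a score model with $\mathcal L\le 2^{-n}$ and $B,\delta,T$ as in Theorem 3.1, always samples within $\mathrm W_1$ distance $c$ of $p_0$. Then $\mathrm{NP}=\mathrm{RP}$.*

*(b) Suppose unique signature schemes exist. Then there is a random family of data distributions for which a program with $\mathcal L\le2^{-n}$ can be learnt from $n$ samples, in polynomial time and with probability $1-2^{-\Omega(n)}$. However, for every polynomial-time generator given polynomially many samples, its output law conditional on those samples is within $\mathrm W_1$ distance $c$ of $p_0$ only with negligible probability.*

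The proof is in Appendix D. Under this assumption, learning the score can be easy while sampling is hard.

### 3.3 A sampler for arbitrary domains

In these examples, one short reverse step can carry an exponentially large likelihood ratio. We now show that controlling this ratio suffices on any domain with a moderate heat kernel bound. Fix $\varepsilon\in(0,1)$, $\kappa\in(0,1]$, $\Xi\ge1$ and $D\ge0$, and put
$$a=\frac{\kappa\delta\varepsilon^2}{4B},\qquad \ell=2+\frac2\kappa\log\frac T\delta .$$

**A1.** $P_h(f_t^2)\le\Xi\,f_{t+h}^2$ on $M$ whenever $\delta/2\le t\le T$ and $0<h\le\kappa t$.

**A2.** The model $s$ vanishes outside a known Borel set $\Omega\subset M$, and $k_a(z,z)\le e^D$ for $z\in\Omega$.

Often $\Omega=M$. A smaller $\Omega$ suits the networks of Fishman et al., which vanish near the boundary.

**Theorem 3.3.** *Under A1 and A2, Algorithm 1 samples within total variation distance $\sqrt{\mathcal L/2}+5\varepsilon$ of $p_0$, at cost*
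$$O\big(\Xi^3B^2(B+D)^4\,\ell^6\,\varepsilon^{-5}\log(\ell/\varepsilon)\big).$$

The score error enters exactly as in the bound for the ideal reverse diffusion. We have not optimised the exponents. The proof is in Appendix A.

**Construction.** Draw $u_0$ uniformly from $[0,1]$. Set $t_0=0$ and $t_j=\delta(1+\kappa)^{j-1-u_0}$ for $j\ge1$. Let $j_*\le\ell$ be the last index with $t_{j_*}\le T$. With $\beta=1/(D+4B)$, define
$$J_r(z)=\int\frac{|\nabla_zk_r(y,z)|^2}{k_r(y,z)^{1+\beta}}\,\mu(dy),\qquad b_r(z)=\mathbf 1_\Omega(z)\sqrt{6\,\Xi\,J_r(z)} .$$

Consider a step with $t=t_j$ and $h=\kappa t_j$, where $1\le j\le j_*$. Set $\tilde s_{t+r}=0$ for $0\le r\le a$. For $a<r<h$, let $\tilde s_{t+r}(z)$ be the projection of $s_{t+r}(z)$ onto the ball of radius $b_r(z)$. Outside these steps set $\tilde s=0$. On $(a,h)\times M$, define the bridge measure
$$\rho_{x,y}(dr,dz)=\frac{k_r(y,z)\,k_{h-r}(z,x)}{k_h(x,y)}\,dr\,\mu(dz).$$
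Writing $V=\nabla_z\log k_r(y,z)$, put
$$\xi=2\langle\tilde s_{t+r},V\rangle-|\tilde s_{t+r}|^2,\qquad \omega=2b_r|V|+b_r^2,$$
$$\Lambda(x,y)=\int\xi\,d\rho_{x,y},\qquad W(x,y)=\int\omega\,d\rho_{x,y}.$$
Then $|\xi|\le\omega$, and neither $\omega$ nor $W$ requires a score evaluation. Finally, set
$$\bar W=\frac{500\,\ell\,\Xi B}{\beta^2\varepsilon},\qquad \bar Z=\Xi\,(\ell/\varepsilon)^3 .$$

> **Algorithm 1.** *Bridge rejection sampler.*
>
> Draw $x\sim\mu$. For $j=j_*,\dots,1$, make up to $\lceil\bar Z\log(\ell/\varepsilon)\rceil$ trials:
>
> 1. Draw $y\sim k_h(x,\cdot)\mu$. Reject if $W(x,y)>\bar W$.
> 2. Draw a $\mathrm{Poisson}(\bar W^2)$ number of independent points from $\omega\rho_{x,y}/W$, or none if $W=0$.
> 3. Evaluate the score at those points and form $Z=\prod_i\big(1+W\xi_i/(\omega_i\bar W^2)\big)$.
> 4. With probability $\min(1,Z/\bar Z)$, set $x\leftarrow y$ and move to the next $j$.
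>
> Keep $x$ if all trials fail. At the end, output a draw from $k_{t_1}(x,\cdot)\mu$.

**Proposition 3.4.** *Let $R$ be the Euclidean diameter of $M$.*

*(a) For the reflected model on any convex body, the cost in Theorem 3.3 is polynomial in $d$, $B$, $\log(T/\delta)$, $\log(2+R^2/\delta)$ and $1/\varepsilon$.*

*(b) For the log-barrier model on a convex polytope with $m$ constraints, suppose $s$ vanishes within distance $\varrho$ of the boundary. The cost is polynomial in $d$, $B$, $T$, $\log(2+1/\delta)$, $\log(2+mR/\varrho)$ and $1/\varepsilon$.*

*(c) Fix a bounded Lipschitz domain $F$, not necessarily convex, and a time $\delta_0>0$. Consider the reflected model on a Cartesian power of $F$, with $p_0$ any law noised for time $\delta_0$. The cost is bounded by a polynomial, depending on $F$ and $\delta_0$, in $d$, $T$, $\log(2+1/\delta)$ and $1/\varepsilon$.*

*(d) For fixed $\varepsilon$, the pairs in Theorem 3.1(a) satisfy A1 and A2 with $\kappa=1$, $\Xi=6\cdot2^n$ and $D=O(d^2)$. Hence a polynomial dependence on $\Xi$ is necessary.*

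### 3.4 A dichotomy for constraints

Let $\mathcal F$ be a family of $C^2$ functions on Euclidean spaces. Assume that each $\psi\in\mathcal F$ has $0$ as a regular value and that $\{\psi<0\}$ is connected. An *$\mathcal F$-domain* is a bounded domain cut out by finitely many linear constraints and compositions of members of $\mathcal F$ with affine maps.

**Corollary 3.5.** *For the reflected model, exactly one of the following holds.*

*(i) Every set $\{\psi<0\}$ is convex, and the polynomial bound of Proposition 3.4(a) holds on every $\mathcal F$-domain.*

*(ii) For all large $d$, there is an $\mathcal F$-domain with $O(d)$ constraints on which total variation error $1/10$ costs $\Omega(2^d)$. This holds with $\mathcal L\le2^{1-d}$ and with $B$, $\log(T/\delta)$ and $\log(2+R^2/\delta)$ all $O(d)$.*

*Proof.* Affine preimages and intersections preserve convexity. A connected open set with $C^2$ boundary is convex if its second fundamental form is everywhere non-negative (Hörmander, 1994, Section 2.1). So either every $\{\psi<0\}$ is convex, or Theorem 3.1(b) applies. ∎

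## 4 Related Work

**Query complexity of diffusion models.** For Gaussian noise, Xun and Price (2026) prove a lower bound of nearly $\sqrt d$ queries. Wang and Zhang (2026) show that, for smoothed bounded data, the optimal cost ranges from $\sqrt d$ to $d$ with the score accuracy, up to logarithms. The Riemannian bound of Xu et al. (2026) depends polynomially on curvature, its derivatives and the inverse injectivity radius. Reflected models were also introduced by Lou and Ermon (2023), and Holk et al. (2024) study their statistical rates. We know of no published result that determines how their query cost depends on the constraints.

**Computational hardness.** Earlier work shows that scores can be hard to estimate (Song, 2024; Montanari and Vu, 2025), and that conditioning or tilting a model can be hard (Gupta et al., 2024; Moitra et al., 2026). Theorem 3.2 concerns unconditional sampling with a known score. The use of signatures to separate evaluation from generation goes back to Naor (1996).

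**Techniques.** The reduction of thin domains to graphs is classical (Freidlin and Wentzell, 1993). Corollary 3.5 is modelled on Schaefer's (1978) dichotomy. The quantity $\Lambda$ is a bridge version of the evidence lower bound of Huang et al. (2021), and $Z$ is the Poisson estimator (see Beskos et al., 2006). F. Chen et al. (2026) use score-based rejection sampling for Gaussian noise. Lemma A.2 is an energy estimate in the style of Moser (1964).

## 5 Discussion

Among smooth constraint types, convexity is exactly what guarantees that a reflected model can be sampled with polynomially many score evaluations. On general non-convex polytopes, neither a better discretisation nor a constant spectral gap provides that guarantee.

Our results have limits. The upper bounds count score evaluations and do not bound running time. The lower bounds use exponentially thin features, and scores whose error is exponentially small but not zero. They concern the reflected model only. Individual non-convex domains can still be tractable, as Proposition 3.4(c) shows, and characterising them remains open.

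---

# Supplementary material

Appendix A proves Theorem 3.3, and Appendix B proves Proposition 3.4. The query lower bounds are in Appendix C and the computational lower bounds in Appendix D. Spatial integrals are with respect to $\mu$ unless stated otherwise.

## A Analysis of the bridge sampler

Fix a step $t=t_j$, $h=\kappa t_j$, with $1\le j\le j_*$. Then $\delta/2\le t\le T$, $a<h$ and $\beta\le1/4$. Let $\mathbb E$ denote expectation under the true law $f_t(y)k_h(x,y)\mu(dx)\mu(dy)$ of $(y,x)=(X_t,X_{t+h})$.

### A.1 An envelope for the score

**Lemma A.1.** *For $z\in\Omega$ and $a\le r\le h$,*
$$|S_{t+r}(z)|\le b_r(z),\qquad \int k_r(y,z)^{1+\beta}f_t(y)\,\mu(dy)\le6f_{t+r}(z).$$

*Proof.* For $k\ge0$ we have $k^\beta\le e(1+ke^{-1/\beta})$. The diagonal of the heat kernel decreases in time, so $\int k_r(\cdot,z)^2=k_{2r}(z,z)\le e^D$. Hence, for $i=1,2$,
$$\int k_r(\cdot,z)^{1+\beta}f_t^i\le eP_r(f_t^i)(z)+e\cdot e^{(i-4)B}\le eP_r(f_t^i)(z)+ef_{t+r}(z)^i .$$
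Taking $i=1$ gives the second claim. For $i=2$, the right side is at most $6\Xi f_{t+r}(z)^2$ by A1. Since $\nabla f_{t+r}(z)=\int\nabla_zk_r(\cdot,z)f_t$, Cauchy–Schwarz gives $|\nabla f_{t+r}|^2\le6\Xi J_rf_{t+r}^2$ at $z$. ∎

**Lemma A.2.** $\mathbb EW\le500\,\Xi B/\beta^2$.

*Proof.* Fix $y$ and let $u_r=k_r(y,\cdot)$. Let $g_r$ be either $1$ or $f_{t+r}$, and put $\Phi(u)=(u+\iota)^{1-\beta}$ with $\iota>0$. Both $\Phi(u_r)$ and $g_r\Phi'(u_r)$ lie in $H^1$. Therefore
$$\frac1{1-\beta}\frac d{dr}\int g_r\Phi(u_r)=\beta\int\frac{g_r|\nabla u_r|^2}{(u_r+\iota)^{1+\beta}}-2\int\frac{\langle\nabla g_r,\nabla u_r\rangle}{(u_r+\iota)^{\beta}} .$$
By Young's inequality, the right side is at least
$$\frac\beta2\int\frac{g_r|\nabla u_r|^2}{(u_r+\iota)^{1+\beta}}-\frac2\beta\int\Phi(u_r)\frac{|\nabla g_r|^2}{g_r}.$$
Integrate in $r$, use $0\le\Phi(u)\le1+\iota+u$, and let $\iota\downarrow0$:
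$$\int_a^h\!\!\int\frac{g_r|\nabla u_r|^2}{u_r^{1+\beta}}\,dr\le\frac3\beta\int g_h(1+u_h)+\frac4{\beta^2}\int_a^h\!\!\int(1+u_r)\frac{|\nabla g_r|^2}{g_r}\,dr. \tag{2}$$
For $g_r=1$, the right side equals $6/\beta$. For $g_r=f_{t+r}$, integrate (2) over $y$ and use (1) to get
$$\int_a^h\!\!\int f_{t+r}J_r\,dr\le\frac6\beta+\frac{8B}{\beta^2}\le\frac{10B}{\beta^2}.$$

Integrating out $x$ in the definition of $W$ gives
$$\mathbb EW=\int_a^h\!\!\iint f_t(y)\big(2b_r|\nabla_zk_r|+b_r^2k_r\big)\,\mu(dy)\mu(dz)\,dr .$$
Now use $2b|\nabla k|\le b^2k^{1+\beta}+|\nabla k|^2k^{-1-\beta}$, Lemma A.1 and the two bounds above:
$$\mathbb EW\le7\int_a^h\!\!\int b_r^2f_{t+r}\,dr+\frac6\beta\le\frac{420\,\Xi B}{\beta^2}+\frac6\beta .\qquad∎$$

### A.2 The bridge weights

By Lemma A.2, $\Lambda$ is integrable. Fubini's theorem gives
$$\mathbb E\Lambda=\int_t^{t+h}\!\!\int\big(2\langle\tilde s_r,S_r\rangle-|\tilde s_r|^2\big)f_r\,dr. \tag{3}$$

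**Lemma A.3.** *For almost every $x$, $\int e^{\Lambda(x,y)}k_h(x,y)\,\mu(dy)\le1$.*

*Proof.* Let $\mu_x=k_h(x,\cdot)\mu$. For almost every $x$ we have $W(x,\cdot)\in L^1(\mu_x)$; fix such an $x$. Let $g>0$ have bounded logarithm, and put $g_r=P_rg$. By Fubini and completion of the square,
$$\int g\Lambda\,d\mu_x=\int_a^hP_{h-r}\big[2\langle\tilde s_{t+r},\nabla g_r\rangle-|\tilde s_{t+r}|^2g_r\big](x)\,dr\le\int_a^hP_{h-r}\Big[\frac{|\nabla g_r|^2}{g_r}\Big](x)\,dr .$$

Let $\Psi(u)=u\log u$ and $v_r=k_{h-r}(x,\cdot)$. For $0<r<h$,
$$\frac d{dr}\int v_r\Psi(g_r)=\mathcal E(v_r,\Psi(g_r))+\int v_r\Psi'(g_r)Lg_r=-\int v_r\frac{|\nabla g_r|^2}{g_r}.$$
To justify the integration by parts, replace $v_r$ by $\min(v_r,i)$ and let $i\to\infty$. By Jensen's inequality, $\int v_r\Psi(g_r)$ always lies between $\Psi(P_hg(x))$ and $P_h(\Psi(g))(x)$. Hence
$$\Psi\Big(\int g\,d\mu_x\Big)\le\int g\,(\log g-\Lambda)\,d\mu_x .$$

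Choose $\log g$ to be $\Lambda(x,\cdot)$ clipped to $[-i',i]$. The right side is then at most $e^{-i'}\int|\Lambda|\,d\mu_x$. Letting $i'\to\infty$ gives $\int e^{\min(\Lambda,i)}d\mu_x\le1$. Now let $i\to\infty$. ∎

### A.3 Proof of Theorem 3.3

**The modified score.** Let $\tilde{\mathcal L}$ be the loss of $\tilde s$. By Lemma A.1, the projection does not increase the error. A fixed time $t\ge\delta$ lies in some interval $[t_j,t_j+a]$ with probability at most
$$\frac{\log(t/(t-a))}{\log(1+\kappa)}\le\frac{4a}{\kappa\delta}=\frac{\varepsilon^2}B .$$
By (1), the mean of $\tilde{\mathcal L}$ over $u_0$ is at most $\mathcal L+\varepsilon^2$. We now condition on $u_0$.

**An ideal chain.** Consider the following densities on $(x_0,\dots,x_{j_*+1})$:
$$\mathsf p=f_0(x_0)\prod_{j=0}^{j_*}k_{t_{j+1}-t_j}(x_j,x_{j+1}),\qquad \mathsf q=\frac{\mathsf p}{f_0(x_0)}\prod_{j=1}^{j_*}e^{\Lambda_j(x_{j+1},x_j)} .$$
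The first is the law of the noising process on the grid. The second has mass at most one, by Lemma A.3. Equations (1) and (3) give $\int\mathsf p\log(\mathsf p/\mathsf q)=\tilde{\mathcal L}$. Put the missing mass of $\mathsf q$ on an extra point and apply Pinsker's inequality:
$$\int(\mathsf p-\mathsf q)_+\le\sqrt{\tilde{\mathcal L}/2}. \tag{4}$$

**One step.** Suppose $W\le\bar W$. Each variable $W\xi_i/\omega_i$ has mean $\Lambda$ and modulus at most $\bar W$, so $Z\ge0$. By the Poisson generating function, $Z$ has mean $e^\Lambda$ and second moment at most $e^{2\Lambda+1}$. Since $(z-\bar Z)_+\le z^2/(4\bar Z)$, the mean of $\min(Z,\bar Z)$ is at least $e^\Lambda(1-e^\Lambda/\bar Z)$.

By Lemma A.3, a trial succeeds with probability at most $1/\bar Z$. The expected number of trials performed is therefore at least $\bar Z(1-\varepsilon/\ell)$. It follows that the transition density of the step is at least $(1-\varepsilon/\ell)^2k_he^\Lambda$ on the set
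$$G_j=\{W\le\bar W,\ e^\Lambda\le\bar Z\varepsilon/\ell\}.$$

**The exceptional sets.** Lemma A.2 gives $\mathbb P(W>\bar W)\le\varepsilon/\ell$. Put $Y=f_t(y)/f_{t+h}(x)$. Then $\mathbb EY\le\Xi$ by A1, and $\mathbb E[e^\Lambda/Y]\le1$ by Lemma A.3. Thus $\mathbb Ee^{\Lambda/2}\le\sqrt\Xi$, and Markov's inequality gives $\mathbb P(e^\Lambda>\bar Z\varepsilon/\ell)\le\varepsilon/\ell$.

Outside a set of $\mathsf p$-probability at most $2\varepsilon$, the path density of the algorithm is therefore at least $(1-2\varepsilon)\mathsf q$. By (4), its total variation error is at most $\sqrt{\tilde{\mathcal L}/2}+4\varepsilon$. Averaging over $u_0$ gives the stated accuracy. The cost is at most $\ell\lceil\bar Z\log(\ell/\varepsilon)\rceil\bar W^2$. ∎

## B Proof of Proposition 3.4

We use three standard consequences of a Bakry–Émery curvature bound $-K\le0$. They hold on complete weighted manifolds and under Neumann conditions on convex domains (Bakry et al., 2014, Chapter 5; F.-Y. Wang, 2014, Chapters 2–3). Non-smooth convex domains are covered by exhausting them with smooth ones. For $\tau\le1/K$, $u>0$ and an absolute constant $C$,
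$$\tau|\nabla\log P_\tau u|^2\le C\log\frac{\sup u}{\inf u},\qquad P_\tau(u^2)\le e^{C\tau\|\nabla\log u\|_\infty^2}(P_\tau u)^2,$$
$$(P_\tau u(z))^2\le e^{C\,\mathrm{dist}(z,y)^2/\tau}P_\tau(u^2)(y).$$
These come from the reverse local log-Sobolev inequality, Herbst's argument for the local log-Sobolev inequality, and Wang's Harnack inequality, respectively.

The first gives $|S_t|^2\le2CB\max(1/t,K)$. The second then gives A1 with $\Xi=2$ and $\kappa=c/(B(1+KT))$, for a small absolute $c>0$. In the third, take $u=k_\tau(z,\cdot)$ and integrate over $y$ in a ball to obtain
$$k_{2\tau}(z,z)\le e^C/\mu\big(\mathrm{Ball}_{\mathfrak g}(z,\sqrt\tau)\big). \tag{5}$$

**(a)** Here $K=0$. Shrinking $M$ towards $z$ shows that the ball in (5) has measure at least $\min(1,\sqrt\tau/R)^d$. So A2 holds with $\Omega=M$ and $D=O(d\log(2+R^2/a))$.

**(b)** The metric $\nabla^2\phi$ is complete. Put $G=\log\det\nabla^2\phi$. Kolesnikov (2014) computes the Bakry–Émery tensor of a Hessian metric. For Lebesgue measure it is
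$$\tfrac14\phi_{ipq}\phi_j^{\ pq}+\tfrac12\big(G_{ij}-\phi_{ijp}\phi^{pq}G_q\big).$$
The first term is positive semidefinite. By Cauchy–Binet, $\det\nabla^2\phi$ is a sum of log-convex functions, so $G$ is convex. Self-concordance gives $|\nabla^3\phi[v,v,v']|\le2|v|_{\mathfrak g}^2|v'|_{\mathfrak g}$, and hence $|\nabla G|_{\mathfrak g}\le2d$. We may therefore take $K=2d$.

If $z$ has distance at least $\varrho$ from the boundary, then $\mathfrak g\preceq4m\varrho^{-2}\,\mathrm{Id}$ within distance $\varrho/2$ of $z$. The ball in (5) thus contains a Euclidean ball of radius $\varrho\sqrt{\tau/(4m)}$. This gives $D=O(d\log(2+mR^2/(\varrho^2a)))$.

**(c)** The Neumann kernel of $F$ satisfies two-sided Gaussian bounds and is Hölder continuous with some exponent $\alpha\in(0,1]$ (Gyrya and Saloff-Coste, 2011). For $t\ge\delta_0$, the functions $u=k^F_t(\cdot,y)$ are uniformly Hölder and uniformly bounded below. Hence $P_h(u^2)\le(1+Ch^\alpha)(P_hu)^2$ on $F$, with $C$ depending on $F$ and $\delta_0$.

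These constants multiply over the factors. Minkowski's inequality extends the bound from product kernels to their mixtures. So A1 holds with $\Xi=2$ and $\kappa=cd^{-1/\alpha}/(1+T)$. The Gaussian bounds give $B=O(d)$ and $D=O(d\log(2+1/a))$.

**(d)** Let $N=2^n$. Appendix C gives $1/3\le f_t\le2N$, which implies A1. The orthants cut $M_\star$ into $N$ congruent convex pieces. By (5), the direct sum of their Neumann semigroups has kernel at most $\gamma(r)=CN(1+18/r)^{d/2}$ at time $r$. The spectral theorem then gives
$$\|u\|_2^2\le r\,\mathcal E(u,u)+\gamma(r)\|u\|_1^2,\qquad u\in H^1(M_\star),\ r>0 .$$
Let $\|u\|_1=1$ and $E(t)=\|P_tu\|_2^2$. Taking $r=t/d$ yields $(t^{2d}E)'\le2d\,t^{2d-1}\gamma(t/d)$. Since $t^{d/2}\gamma(t/d)$ increases, $E(t)\le2\gamma(t/d)$. Therefore $k_{2t}(z,z)\le2\gamma(t/d)$, and $a=2^{-O(d)}$ gives $D=O(d^2)$. ∎

## C Proof of Theorem 3.1

Let $\Theta=\{\pm1\}^n$, $N=2^n$ and $\lambda=\pi^2/4$.

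### C.1 Domains with many arms

**Definition C.1.** A bounded domain $M$ has *$N$ arms with defect $\nu$* if the following hold. It contains disjoint open right cylinders $A_\theta$, $\theta\in\Theta$, of equal volume, each with a Euclidean height coordinate $\tau\in(0,1)$. There are functions $\varphi_\theta\in H^1(M)$ with values in $[0,1]$, such that the sets $\{\varphi_\theta>0\}$ are disjoint and $\varphi_\theta=\sin(\pi\tau/2)$ on $A_\theta$. With $M_0=M\setminus\bigcup_\theta A_\theta$,
$$\mu(M_0)+\sum_\theta\int_{M_0}|\nabla\varphi_\theta|^2\le\nu. \tag{6}$$
Finally, if $m_\theta(v)$ is the mean of $v$ over the base $\{\tau=0\}$ of $A_\theta$, then
$$|m_\theta(v)-m_{\theta'}(v)|^2\le\nu\,\mathcal E(v,v)\qquad\text{for all }\theta,\theta'\in\Theta,\ v\in H^1(M). \tag{7}$$

We choose $\nabla\varphi_\theta=0$ wherever $\varphi_\theta=0$. For a non-empty set $\Gamma\subset\Theta$, define
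$$c_\theta=\frac12\Big(\frac{N\,\mathbf 1_\Gamma(\theta)}{|\Gamma|}-1\Big),\qquad u=\sum_\theta c_\theta\varphi_\theta,\qquad F_t=1+e^{-\lambda t}u .$$
The data and the score model are
$$f_0=F_0\Big/\!\int F_0,\qquad s_t=\mathbf 1_{[\delta,T]}(t)\,\nabla\log F_t. \tag{8}$$
Write $A_\theta^+=A_\theta\cap\{\tau>1/2\}$.

**Lemma C.2.** *Let $N>100$, $\nu\le N^{-5}$, $\delta=N^{-5}$ and $T=5n$. Then $1/3\le f_0\le2N$ and $\mathcal L\le1/N$. Moreover, $p_0(A_\theta^+)\ge1/(5|\Gamma|)$ for each $\theta\in\Gamma$.*

*Proof.* We have $\sum c_\theta=0$, $\sum|c_\theta|\le N$ and $-1/2\le c_\theta\le N/2$. Thus $1/2\le F_t\le N$ and $|\int F_0-1|\le N\nu/2$. This gives the bounds on $f_0$, and hence on $f_t$. For $\theta\in\Gamma$ we have $F_0\ge N\varphi_\theta/(2|\Gamma|)$, so
$$p_0(A_\theta^+)\ge\frac{1-\nu}{1+N\nu}\cdot\frac1{2|\Gamma|}\int_{1/2}^1\sin\frac{\pi\tau}2\,d\tau\ge\frac1{5|\Gamma|}.$$

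Next we show that $u$ is almost an eigenfunction. For bounded $v\in H^1$, let $\mathcal R(v)=\mathcal E(u,v)-\lambda\int uv$. Integration by parts in $\tau$ shows that the arms contribute
$$-\frac\pi2\sum_\theta\mu(A_\theta)\,c_\theta\,m_\theta(v).$$
The volumes are equal and $\sum c_\theta=0$, so (7) bounds this in modulus by $\frac\pi2\sqrt\nu\,\|\nabla v\|_2$. Using (6) on $M_0$, we obtain
$$|\mathcal R(v)|\le2N\sqrt\nu\,\|\nabla v\|_2+2N\nu\,\|v\|_\infty. \tag{9}$$

Put $v_t=f_t/F_t\le4N$, $H(t)=\int f_t\log v_t$ and $I(t)=\int f_t|\nabla\log v_t|^2$. Then
$$H'(t)=-\mathcal E(f_t,\log v_t)+\lambda e^{-\lambda t}\int uv_t=-I(t)-e^{-\lambda t}\mathcal R(v_t).$$
Since $\|\nabla v_t\|_2^2\le8NI(t)$, (9) gives $|\mathcal R(v_t)|\le I(t)/2+24N^3\nu$. Also $H(0)\le N\nu$ and $H(\infty)=0$. Integrating in time gives $\int_0^\infty I\,dt\le22N^3\nu$.

It remains to account for the truncation to $[\delta,T]$. We have
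$$\int f_t|\nabla\log F_t|^2\le8Ne^{-2\lambda t}\mathcal E(u,u)\le7N^3e^{-2\lambda t}.$$
Hence $\mathcal L\le44N^3\nu+14N^3(\delta+e^{-T})\le72N^{-2}$. ∎

**The query bound.** Take the $N$ pairs (8) with $\Gamma=\{\theta\}$, and call their score models $s^\theta$. Let $s^\circ$ be the field obtained by setting every coefficient to $-1/2$. Then $s^\theta=s^\circ$ outside $\{\varphi_\theta>0\}$.

Suppose a sampler has error at most $1/10$ and cost less than $N/500$ on every pair. Abort it if it exceeds $N/25$ queries. By Lemma C.2 and Markov's inequality, on $s^\theta$ it still outputs a point of $A_\theta$ with probability at least $1/20$.

Now fix its randomness and run it on $s^\circ$. Its queries meet at most $N/25$ of the disjoint sets $\{\varphi_\theta>0\}$. For every other $\theta$, the run on $s^\theta$ is identical, and the common output lies in at most one arm. The success probability, averaged over $\theta$, is thus at most $1/25+1/N<1/20$. This is a contradiction.

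It remains to build domains with defect at most $N^{-5}$. We check (7) with the following criterion.

**Lemma C.3.** *Suppose each cylinder extends inside $M$ to $-w<\tau<1$, and let $U_\theta$ be the part with $\tau<0$. Suppose there is a set $U_0$ such that each $U_\theta\cup U_0$ lies in a convex open subset of $M$ of diameter at most $\Delta$. Then (7) holds with constant $16\Delta^2/\min(\mu(U_0),\mu(U_\theta))$.*

*Proof.* Write $v_U$ for the mean of $v$ over $U$. Integrating $\partial_\tau v$ gives
$$|m_\theta(v)-v_{U_\theta}|^2\le w^2\,\mathcal E(v,v)/\mu(U_\theta).$$
A convex set of diameter $\Delta$ has Poincaré constant at most $\Delta^2/\pi^2$ (the Payne–Weinberger inequality; see Bebendorf, 2003). This gives
$$|v_{U_\theta}-v_{U_0}|^2\le\Delta^2\,\mathcal E(v,v)/\min(\mu(U_0),\mu(U_\theta)).$$
Conclude by the triangle inequality and $w\le\Delta$. ∎

### C.2 One obstacle

For $\theta\in\Theta$, use the coordinates
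$$y_i=\sigma-\theta_ix_i,\qquad \tau=(\sigma+\langle\theta,x\rangle-2dw)/\sqrt d .$$
The unit vector $\nabla\tau$ is orthogonal to every $\nabla y_i$. So $\{y_i>0,\ \sum y_i<w,\ -w<\tau<1\}$ is a right cylinder, with cross-section of volume $w^n/(n!\sqrt d)$. On it $\sigma>w$, and hence $\theta_ix_i>0$ for all $i$. These $N$ cylinders are therefore disjoint, and they form exactly the part of $M_\star$ where $\sigma+\|x\|_1>(2d-\sqrt d)w$.

Let $A_\theta$ be the part with $\tau>0$, and extend $\varphi_\theta$ by zero. On $M_0$ we have $\|x\|_\infty<\sigma<3w$, so $\mu(M_0)\le d^{O(d)}w$. The convex sets
$$Q_\theta=\{\|x\|_\infty<\sigma<3w,\ \langle\theta,x\rangle>n\sigma-w\}\subset M_\star$$
cover $M_0$ and have diameter at most $6\sqrt d\,w$. Each contains $U_\theta$ and the set $U_0=\{\|x\|_\infty<\sigma<w/(2n)\}$. Both of these have measure at least $d^{-O(d)}w$. By Lemma C.3 the defect is at most $d^{O(d)}w$, which is below $N^{-5}$ for large $C_0$.

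**Spectral gap.** Each arm is a convex cylinder of diameter at most $2$, so
$$\int_{A_\theta}(v-m_\theta(v))^2\le C\int_{A_\theta}|\nabla v|^2 .$$
The proof of Lemma C.3 gives $|m_\theta(v)-v_{U_0}|^2\le\nu\,\mathcal E(v,v)$. The Poincaré inequality on $Q_\theta$ gives $\int_{Q_\theta}(v-v_{U_0})^2\le d^{O(d)}w^2\mathcal E(v,v)$. Summing over $\theta$ yields $\mathrm{Var}_\mu(v)\le C'\mathcal E(v,v)$ with an absolute constant $C'$.

**Wasserstein error.** If $\mathrm W_1\le1/40$, the output lies within distance $1/4$ of $A_\theta^+$ with probability at least $1/10$. On $A_\theta^+$ we have $\theta_ix_i>1/(2\sqrt d)$ for all $i$. The signs of such an output therefore disagree with $\theta$ in at most $d/4$ places. A fixed point has this property for only an $e^{-\Omega(d)}$ fraction of $\Theta$. The query argument now applies with $e^{-\Omega(d)}$ in place of $1/N$.

### C.3 Any non-convex constraint

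Let $b$ and $v$ witness that $\psi$ is concave somewhere, and put $G(x,\sigma)=\psi(b+xv+\sigma\nabla\psi(b))$ for real $x,\sigma$. By the implicit function theorem, there are $r_0,c_0>0$ such that on $(-r_0,r_0)^2$,
$$G(x,\sigma)<0\iff\sigma<\zeta(x),\qquad\text{where }\zeta(0)=0\text{ and }\zeta(x)\ge c_0x^2 .$$
Now take $w=2^{-7n}$, $\gamma=c_0r_0^2w^2$ and $Q=(-w,w)^n\times(-w,1)$. Define
$$M=\{(x,\sigma)\in Q:\ G(r_0x_i/w,\gamma\sigma)<0\text{ for all }i\le n\}.$$

The $i$th constraint holds when $\sigma<0$ or $|x_i|>w^2$. It fails when $x_i=0$ and $\sigma\ge0$. Decreasing $\sigma$ preserves it, so $M$ is connected. Set
$$A_\theta=\{w^2<\theta_ix_i<w\text{ for all }i,\ 0<\sigma<1\},\qquad\varphi_\theta=\sin(\pi\sigma_+/2)\,\mathbf 1\{\operatorname{sign}x=\theta\}.$$
Each $\varphi_\theta$ is locally Lipschitz on $M$, with gradient at most $\pi/2$. Also $\mu(M_0)\le(n+1)w$. Apply Lemma C.3 with $U_0=Q\cap\{\sigma<0\}$, $\Delta=2\sqrt d\,w$ and $\mu(U_\theta)\ge w/(2N)$. The defect is $O(nNw)$, which is below $N^{-5}$ for large $n$.

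### C.4 Almost convex domains

Keep $w$, $Q$ and $A_\theta$ from Section C.3, and write $z=(x,\sigma)$. Let
$$\Sigma=\{z\in\overline Q:\ \min_i|x_i|\le w^2/2,\ \sigma\ge w^2\}.$$
Choose a smooth compactly supported function $\chi$ with values in $[0,1]$. Require that $\chi=1$ on $\Sigma$, and that $\chi=0$ wherever $\sigma\le0$ or $\min_i|x_i|\ge w^2$. With $d'=d-n-1\ge d/2$ and $0<\gamma\le w$, define
$$M=\{(z,y)\in Q\times\mathbb R^{d'}:\ |y|<\gamma(1-\eta\chi(z)/2)\}.$$
The arms are $A_\theta\times\{|y|<\gamma\}$, and we take
$$\varphi_\theta=\sin(\pi\sigma_+/2)\,\min\big(1,\ 2w^{-2}\min_i(\theta_ix_i)_+\big).$$

The gradient of $\varphi_\theta$ is at most $5$ when $z\notin\Sigma$, and at most $4w^{-2}$ when $z\in\Sigma$. Since $n\le\eta d/100$,
$$\mu(z\in\Sigma)\le2(1-\eta/2)^{d'}\le2w^5 .$$
As before, $\mu(M_0)\le(n+1)w$, so the left side of (6) is $O(nw)$. Lemma C.3 applies with the convex set $U_0=M\cap\{\sigma<0\}$. The defect is again $O(nNw)$, uniformly in $\gamma$.

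The map $(z,y)\mapsto(z,(1-\eta\chi(z)/2)y)$ sends the convex body $Q\times\{|y|<\gamma\}$ onto $M$. Its difference from the identity has Lipschitz constant at most $\eta/2+\gamma\|\nabla\chi\|_\infty$. The constraint function $|y|-\gamma(1-\eta\chi/2)$ is smooth near its zero set. There its gradient has norm at least one, and its Hessian is at least $-\gamma\|\nabla^2\chi\|_\infty\mathrm{Id}$. Taking $\gamma$ small gives both geometric claims in (c). ∎

## D Proof of Theorem 3.2

On $M_\star$, put $\theta=\operatorname{sign}x$ and $\tau=(\sigma+\|x\|_1-2dw)/\sqrt d$. The model (8) is
$$s_t(x,\sigma)=\mathbf 1\{\delta\le t\le T,\ \tau>0\}\;\frac{\pi c_\theta\cos(\pi\tau/2)}{2\big(e^{\lambda t}+c_\theta\sin(\pi\tau/2)\big)}\;\frac{(\theta,1)}{\sqrt d}. \tag{10}$$
Given $|\Gamma|$ and a circuit for membership in $\Gamma$, it can be evaluated in time polynomial in the input length and the number of bits requested.

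Fix a binary code $\mathrm{Enc}$ of constant rate at most $1/2$, with polynomial-time encoding and polynomial-time decoding from a constant fraction of errors (Justesen, 1972). The signs of a point within distance $10c$ of $A_\theta^+$ disagree with $\theta$ in at most $400c^2d$ places. Choose $c$ so that the code corrects this many errors. Suppose $\Gamma$ consists of codewords, $\Gamma'\subset\Gamma$, and an output law is within $\mathrm W_1$ distance $c$ of $p_0$. By Lemma C.2 and Markov's inequality,
$$\mathbb P(\text{the output's signs decode to an element of }\Gamma')\ge\frac{|\Gamma'|}{5|\Gamma|}-\frac1{10}. \tag{11}$$

**(a)** Given a Boolean formula with exactly one satisfying assignment, let $\Gamma$ consist of the encoding of that assignment. Membership is tested by decoding, re-encoding and evaluating the formula. So we can write down the program (10) without knowing the assignment. By (11), the sampler finds the assignment with probability at least $1/10$. An efficient algorithm for this promise problem implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).

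**(b)** In a unique signature scheme, each message has exactly one valid signature. No efficient adversary with a signing oracle can sign a new message with non-negligible probability (see Micali et al., 1999). For security parameter $l$, draw a verification key $vk$ and set
$$\Gamma=\{\mathrm{Enc}(vk,\mathrm{msg},\mathrm{sig}):\ \mathrm{msg}\in\{0,1\}^l,\ \mathrm{sig}\text{ is valid for }\mathrm{msg}\}.$$
Then $|\Gamma|=2^l$, and $vk$ determines the program (10).

The signs of a sample lie in $\Gamma$ with probability at least $1/5$. They form a codeword outside $\Gamma$ with probability at most $2\cdot2^{-n/2}$, because $f_0\le2$ on those orthants. The learner reads $vk$ from the first of its $n$ samples whose signs form a codeword. It fails with probability $2^{-\Omega(n)}$.

For the lower bound, write
$$F_0=\Big(1-\frac12\sum_{\theta\in\Theta}\varphi_\theta\Big)+\frac N{2|\Gamma|}\sum_{\theta\in\Gamma}\varphi_\theta .$$
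The hub has negligible mass and the arms are explicit cylinders. So the first component can be sampled efficiently, up to negligible error, and the second needs one signature of a uniformly random message. A forger can therefore simulate the training set to polynomially many bits.

Let $\Gamma'$ consist of the elements of $\Gamma$ that do not occur in the training set, so that $|\Gamma'|/|\Gamma|=1-o(1)$. Whenever the generator's conditional law is within distance $c$ of $p_0$, (11) yields a forgery with probability at least $1/20$. By security of the scheme, that event has negligible probability. ∎
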